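# How to collect moving balls faster when the track-lines can be chosen

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the ball collecting problems of Asahiro et al., $n$ balls move with constant velocities in the plane, and robots of bounded speed try to catch them while staying on track-lines through the origin. The two largest running times in their classification are $O(n^6)$, for choosing two track-lines on which two robots collect all balls, and $O(n^5)$, for choosing a common track-line on which $k$ robots collect the most balls. We reduce the first to $O(n^{5-1/(\omega-1)+\varepsilon})$ for every $\varepsilon>0$, where $\omega$ is the matrix multiplication exponent. By the recent bound $\omega\le 9/4$, this is $O(n^{4.2+\varepsilon})$. Under the 4-Orthogonal Vectors hypothesis, no exponent below 4 is possible. We reduce the second running time to $O(n^3\log n)$ for every $k$. For two robots on given track-lines, we improve $O(n^2)$ to $O(n\log n)$. All algorithms are deterministic and work in the real RAM model.

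*Keywords:* Moving-target TSP; Partially ordered set; 2-SAT; Offline dynamic algorithm; Fine-grained complexity

## 1. Introduction

Consider a scheduling problem in which each job must be served at a place that changes with time. If the servers are faster than the jobs, every job can be served, and one looks for a short tour, as in the moving-target TSP [14]. If the servers are slow or confined to tracks, it is already a question which jobs can be served at all.

Asahiro, Horiyama, Makino, Ono, Sakuma and Yamashita [3] formalized the latter situation as the *ball collecting problems* (BCPs). There is a set $V=\{1,\dots,n\}$ of balls, and ball $i$ is at $p_i+t\mathbf w_i\in\mathbb R^2$ at time $t\ge0$. Each of $k$ robots is at the origin at time 0 and moves with speed at most $v>0$ on a line through the origin, called its *track-line*. A robot catches a ball by being at the same point at the same time. Three problems are posed:

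(i) Find a schedule that catches every ball, or report that none exists.

(ii) Find a schedule that catches as many balls as possible.

(iii) Catch every ball with as few robots as possible.

The track-lines may be given or chosen by the algorithm, and the robots may or may not have to share one line. Each variant is shown in [3] to be polynomially solvable or NP-hard, and faster algorithms for the polynomial cases are left as future work. Later papers treat weighted balls [12] and robots with limited energy [13] on one given line. We know of no later work on choosing the lines. Table 1 lists our results.

**Table 1.** Summary of results

| Lines | Problem | Bound in [3] | New upper bound | New lower bound |
|---|---|---|---|---|
| Given, multiple | (i), $k=2$ | $O(n^2)$ | $O(n\log n)$ | |
| Chosen, multiple | (i), $k=2$ | $O(n^6)$ | $O(n^{5-1/(\omega-1)+\varepsilon})$ | $n^{4-o(1)}$ under 4-OV |
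| Chosen, single | (ii), $k\ge2$ | $O(n^5)$ | $O(n^3\log n)$ | |
| Chosen, single | (i), $k=1$ | $O(n^2\log n)$ | | $n^{2-o(1)}$ under 2-OV |

OV stands for the Orthogonal Vectors hypotheses, stated in Section 3.4.

We first consider two robots on given lines. We solve the 2-SAT formula of [3] without writing it down, using the implicit graph search of Imai and Asano [15].

Our main result concerns two robots that choose their lines. There are $O(n^4)$ essentially different pairs of lines, so treating each pair separately, even in near-linear time, costs about $n^5$. We decide all pairs together in $O(n^{5-1/(\omega-1)+\varepsilon})$ time. This is $O(n^{4.271})$ by the bound $\omega<2.371339$ of [2], and $O(n^{4.2+\varepsilon})$ by the bound $\omega\le9/4$ of the preprints [18,19]. Without fast matrix multiplication, the time is $O(n^{4.5}\log n)$. We also reduce 4-OV to the problem, so our exponent is optimal if the 4-OV hypothesis holds and $\omega=2$.

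The algorithm repeatedly halves a sequence of updates and eliminates whatever the current part leaves unchanged. This idea is due to Eppstein [8]; see also [20] for reachability with lookahead. We apply it to the product of two sequences, one for each robot, and start the recursion with implicit searches. Offline reachability and a reduction from 4-OV were used in a similar spirit by Bringmann, Künnemann and Nusser [6] for the Fréchet distance under translation. As in their reduction, one real parameter selects two vectors.

Finally, consider $k$ robots on a common line. For a fixed line, problem (ii) asks for a largest union of $k$ chains in a planar point set. Felsner and Wernisch [9] find it in $O(\min\{k,\sqrt n\}\,n\log n)$ time. Almost-linear minimum cost flow [7] applies to chain problems as well [17], and takes $n^{1+o(1)}$ time after a standard range-tree sparsification. Trying all lines with these tools gives $O(\min\{k,\sqrt n\}\,n^3\log n)$ or $n^{3+o(1)}$ time. Our $O(n^3\log n)$ algorithm is elementary and removes the dependence on $k$, although its gain over the second bound is only subpolynomial. For $k=1$, the randomized data structure of [16] gives the better bound $n^{8/3}\log^{O(1)}n$.

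As in [3, Appendix A.2], we assume that arithmetic, comparisons, and finding the real roots of a polynomial of degree at most 4 take constant time.

Section 2 treats given track-lines, and Section 3 treats chosen ones. Section 4 discusses what remains open. The proof of one lemma is deferred to Appendix A.

## 2. BCPs with given track-lines

Balls that start at the origin are caught at time 0 and may be discarded. We therefore assume $p_i\ne0$ for all $i$, and also $n\ge2$ and $1\le k\le n$.

### 2.1. Charts and conflicts

We recall the chart of [3], keeping track of the degenerate cases. Fix the line with direction $\mathbf u=(\cos\theta,\sin\theta)$, where $0\le\theta<\pi$, and write $\times$ for the $2\times2$ determinant. If $\mathbf u\times\mathbf w_i\neq0$, the trajectory of ball $i$ meets the line at time $t_i$ in the point $d_i\mathbf u$, where

$$t_i=\frac{p_i\times\mathbf u}{\mathbf u\times\mathbf w_i},\qquad d_i=\frac{p_i\times\mathbf w_i}{\mathbf u\times\mathbf w_i}.$$

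Put $\alpha_i=vt_i-d_i$ and $\beta_i=vt_i+d_i$. The *status* of ball $i$ at $\theta$ is

- *regular*, if $\mathbf u\times\mathbf w_i\ne0$ and $\alpha_i,\beta_i\ge0$;
- *free*, if $\mathbf u\times\mathbf w_i=p_i\times\mathbf u=0$, and $|\mathbf w_i|<v$ or $p_i\cdot\mathbf w_i<0$;
- *lost*, otherwise.

For distinct regular balls, write $i\prec j$ if $\alpha_i\le\alpha_j$ and $\beta_i\le\beta_j$; when the two points coincide, we also require $i<j$. This is a strict partial order. Two incomparable regular balls are said to *conflict*. Equivalently, they satisfy $v|t_i-t_j|<|d_i-d_j|$.

**Proposition 1** (cf. [3, Lemma 1]). *One robot can collect a set of balls if and only if the set contains no lost ball and no conflicting pair.*

**Proof.** A robot can go from position $d$ at time $t$ to position $d'$ at time $t'$ exactly when neither $vt-d$ nor $vt+d$ decreases. Hence the collectable sets of regular balls are the chains of $\prec$. A lost ball never meets the line, crosses it out of reach, or runs away along it with speed at least $v$.

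Free balls can be added to any finite schedule. Those with $p_i\cdot\mathbf w_i<0$ pass from one side of the robot to the other, and so meet it. The others are slower than the robot and can be pursued one by one at the end. □

Sort the regular balls lexicographically by $(\alpha_i,\beta_i,i)$, and again by $(\beta_i,\alpha_i,i)$. Then $i\prec j$ holds exactly when $i$ precedes $j$ in both lists. The following structure is standard.

**Lemma 1.** *After the two lists are sorted, a set $X$ of regular balls can be stored in $O(|X|\log n)$ time so that each of the following takes $O(\log n)$ time: deleting a ball; and, given a regular ball $i$, finding some $j\in X$ with $i\prec j$, or some $j\in X$ in conflict with $i$, or reporting that there is none.*

**Proof.** Store $X$ in the leaves of a balanced tree, ordered by the first rank. Each node holds the minimum and maximum second rank among its undeleted leaves. A query asks for a point in one or two quadrants. The range of first ranks of a quadrant is covered by $O(\log n)$ subtrees. The stored values show whether one of them contains an answer, and they guide the descent to it. A deletion updates one path. □

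### 2.2. Two robots with two given track-lines

Let the lines have angles $\theta$ and $\theta'$. Following [3], let $x_i$ be true when ball $i$ is assigned to the first robot. The 2-CNF $\phi(\theta,\theta')$ consists of the following clauses:

1. $(\bar x_i)$, if $i$ is lost at $\theta$;
2. $(\bar x_i\vee\bar x_j)$, if $i$ and $j$ conflict at $\theta$;
3. $(x_i)$, if $i$ is lost at $\theta'$;
4. $(x_i\vee x_j)$, if $i$ and $j$ conflict at $\theta'$.

By Proposition 1, it is satisfiable exactly when the robots can collect all balls.

We regard a 2-CNF as a set of clauses, and identify balls with their variables. We write $\phi[T]$ for the set of clauses of $\phi$ all of whose variables lie in $T$. The *implication graph* has the literals as nodes, and the arcs $(\bar a,b)$ and $(\bar b,a)$ for each clause $(a\vee b)$. A unit clause $(a)$ is read as $(a\vee a)$.

**Lemma 2.** *Let $\phi=\phi(\theta,\theta')$ and $T\subseteq V$. A depth-first search of the implication graph of $\phi\setminus\phi[T]$ can be performed in $O(n\log n)$ time.*

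**Proof.** Store the balls $j$ that are regular at $\theta$ and for which $\bar x_j$ is unvisited in two structures of Lemma 1, one for $T$ and one for $V\setminus T$. Do the same for $\theta'$ and the literals $x_j$. When a literal is visited, delete its entry.

To find an unvisited successor of $x_i$, ask for a ball that conflicts with $i$ at $\theta$. If $i\in T$, consult only the structure for $V\setminus T$. If $i\notin T$, consult both structures, and also check the arc of a possible unit clause. The literals $\bar x_i$ are treated symmetrically. Each such step takes $O(\log n)$ time and either visits a new literal or finishes the current one. □

**Theorem 1.** *Problem (i) for two robots on two given track-lines can be solved in $O(n\log n)$ time.*

**Proof.** Two depth-first searches, one in a graph and one in its reverse, give the strongly connected components in topological order [21]. Negating all literals reverses an implication graph, so Lemma 2 with $T=\emptyset$ applies to both searches. From the ordered components, a satisfying assignment, or the fact that none exists, is obtained in $O(n)$ time [4]. Sorting the regular balls of each robot gives the schedule. □

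The bound is optimal in the sense used in [3]: a schedule lists the balls in order of time, which requires $\Omega(n\log n)$ comparisons.

### 2.3. $k$-Robot BCP with a single track-line and a changing set of balls

On a single line, $k$ robots can collect all free balls together with any union of $k$ chains of $\prec$. We show how to update a largest such union. We use the classical formulation by flows and potentials [1,11].

For a set $X$ of regular balls, take a source $s$, a sink $z$, and nodes $i^-,i^+$ for $i\in X$. The *ball arc* $(i^-,i^+)$ has capacity 1 and gain 1. The *links*

$$(s,z),\qquad (s,i^-),\qquad (i^+,z),\qquad (i^+,j^-)\ \text{ for } i\prec j$$

have unlimited capacity and gain 0. An integral flow of value $k$ corresponds to $k$ disjoint, possibly empty, chains, and its gain is their total size. It is positive on only $O(n)$ arcs, and only these are stored.

In the residual network, a reversed arc has the negated gain. Given integer potentials $\pi$, the *slack* of a residual arc $(x,y)$ is $\pi(y)-\pi(x)-\mathrm{gain}(x,y)$. We call the flow *certified* if all slacks are nonnegative. In that case no residual cycle has positive gain, so the flow is optimal. Links are always residual, so the potentials of a certified flow never decrease along a link. For $X=\emptyset$, zero potentials certify the only flow.

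**Lemma 3.** *Suppose that exactly one residual arc $(x,y)$ has negative slack, and that it has slack $-1$ and residual capacity 1. Then a certified flow of the same value can be found in $O(n\log n)$ time.*

**Proof.** Let $R$ be the set of nodes reachable from $y$ by residual arcs of slack 0.

If $x\in R$, send one unit around the cycle formed by $(x,y)$ and a simple path of such arcs from $y$ to $x$. The arc $(x,y)$ leaves the residual network, and every new residual arc has slack 0 or 1.

If $x\notin R$, add 1 to $\pi$ on $R$. The slack of $(x,y)$ becomes 0. Only arcs leaving $R$ lose slack, and these had slack at least 1.

It remains to compute $R$. Apart from the links $(i^+,j^-)$, there are $O(n)$ residual arcs. Group the unvisited nodes $j^-$ by potential, and store each group as in Lemma 1. The links of slack 0 from $i^+$ to unvisited nodes are then found by successor queries in the group with potential $\pi(i^+)$. The search takes $O(n\log n)$ time. □

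**Theorem 2.** *For every $k$, a largest union of $k$ chains among at most $n$ regular balls can be maintained in $O(n\log n)$ time per insertion or deletion of a ball.*

**Proof.** We maintain a certified flow.

To insert $i$, set both $\pi(i^-)$ and $\pi(i^+)$ to the maximum of $\pi(s)$ and all $\pi(h^+)$ with $h\prec i$. The links entering $i^-$ have nonnegative slack. So has each link $(i^+,y)$, because $s$ and all these nodes $h^+$ already have links to $y$, by transitivity. The new ball arc has slack $-1$, and Lemma 3 applies.

To delete a ball $i$ that carries no flow, remove its nodes. Otherwise, one unit runs along a path $x,i^-,i^+,y$. The two links on this path are residual in both directions and thus have slack 0. The reversed ball arc is residual, and hence

$$\pi(y)-\pi(x)=\pi(i^+)-\pi(i^-)\le1.$$

By transitivity $(x,y)$ is a link, so this difference is 0 or 1. Move the unit to $(x,y)$ and remove $i$. If the difference is 0, the flow is certified. If it is 1, the link carried no flow before. Its reverse now has slack $-1$ and residual capacity 1, and Lemma 3 applies. □

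## 3. BCPs with arbitrary track-lines

We now let the algorithm choose the lines.

### 3.1. Selecting track-lines

It is shown in [3] that $O(n^2)$ lines suffice. We also need to bound the total change between consecutive lines. The proof of the next lemma, given in Appendix A, makes no general position assumption.

**Lemma 4.** *In $O(n^2\log n)$ time we can compute angles $\theta_1<\dots<\theta_m$ and sets $W_1,\dots,W_{m-1}\subseteq V$, with $m+\sum_q|W_q|=O(n^2)$, such that the following hold.*

(a) *For every angle $\theta$, some $\theta_q$ gives the same statuses and the same order $\prec$.*

(b) *Every ball outside $W_q$ has the same status at $\theta_q$ and $\theta_{q+1}$. If $\{i,j\}\not\subseteq W_q$, then each of the statements "$i\prec j$" and "$i$ and $j$ conflict" holds at $\theta_q$ if and only if it holds at $\theta_{q+1}$.*

### 3.2. Collecting the most balls on a single track-line

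**Theorem 3.** *For every $k$, we can compute in $O(n^3\log n)$ time a common track-line and a schedule that maximize the number of balls collected by $k$ robots.*

**Proof.** Insert the balls that are regular at $\theta_1$ into the structure of Theorem 2. To pass from $\theta_q$ to $\theta_{q+1}$, first delete the stored balls that belong to $W_q$. By Lemma 4(b), the remaining balls are regular at both angles and have the same order. The network is therefore unchanged when we recompute their coordinates for $\theta_{q+1}$, and the flow stays certified. Then insert the balls of $W_q$ that are regular at $\theta_{q+1}$.

At each angle, add the number of free balls to the gain of the flow, and keep the best solution. It is optimal by Lemma 4(a). There are $O(n^2)$ updates and changes of angle, each taking $O(n\log n)$ time. □

### 3.3. Collecting all balls by two robots

Let $\phi_{q,r}=\phi(\theta_q,\theta_r)$. By Lemma 4(a), it suffices to decide which of these $m^2$ formulas are satisfiable.

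Fix a constant $\gamma>2$ such that Boolean matrices of order $N$ can be multiplied in $O(N^\gamma)$ time. Any $\gamma>\omega$ will do, and the naive method gives $\gamma=3$. The transitive closure of an $N$-node digraph can then be computed in $O(N^\gamma)$ time [10].

#### 3.3.1. Eliminating variables

A *projection* of a 2-CNF $\psi$ onto a subset $T$ of its variables is a formula on $T$ whose satisfying assignments are exactly those that extend to satisfying assignments of $\psi$. The following is a form of the well-known closure of 2-CNFs under resolution.

**Lemma 5.** *Let $U$ be the set of variables outside $T$. If $\psi[U]$ is unsatisfiable, the constant false is a projection of $\psi$ onto $T$. Otherwise, a projection is given by the clauses $(\bar a\vee b)$, taken over all distinct literals $a,b$ on $T$ such that $b$ is reachable from $a$ in the implication graph of $\psi$.*

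**Proof.** The first statement is clear. For the second, all listed clauses are consequences of $\psi$.

Conversely, take an assignment to $T$ that satisfies the listed clauses. Let $R$ be the set of literals reachable from its true literals, including those literals themselves. Suppose that $y,\bar y\in R$. Then some true literal $a$ reaches $y$, and some true literal $b$ reaches $\bar y$. By contraposition $y$ reaches $\bar b$, so $a$ reaches $\bar b$. The clause $(\bar a\vee\bar b)$ is then listed and violated, a contradiction.

We may therefore make all literals of $R$ true, which extends the given assignment. Set the remaining variables according to a satisfying assignment of $\psi[U]$. Consider a clause $(y\vee y')$ of $\psi$. If $y\in R$, it is satisfied. If $\bar y\in R$, then $y'\in R$, and it is again satisfied. The same holds with $y$ and $y'$ exchanged. In the remaining case, $R$ sets neither variable, so the clause belongs to $\psi[U]$ and is satisfied. □

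**Corollary 1.** (a) *A projection of an explicitly given 2-CNF with $N$ variables can be computed in $O(N^\gamma)$ time.*

(b) *For $\phi=\phi(\theta,\theta')$, a projection of $\phi\setminus\phi[T]$ onto $T$ can be computed in $O((|T|+1)\,n\log n)$ time.*

*In both cases the result is a 2-CNF or the constant false.*

**Proof.** For (a), test $\psi[U]$ in linear time [4] and compute the transitive closure. For (b), the clauses within $U=V\setminus T$ form the formula of the smaller instance with ball set $U$, which Theorem 1 decides. Then run the search of Lemma 2 once from each of the $2|T|$ literals on $T$. □

#### 3.3.2. Block based algorithm

Many balls may change at a single angle, so we divide the sequence of angles by weight. Put

$$\kappa_1=0,\qquad \kappa_{q+1}=\kappa_q+1+|W_q|.$$

A *block of level $h$* is a nonempty set of the form $\{q: c2^h\le\kappa_q<(c+1)2^h\}$, where $c$ is an integer. It consists of consecutive indices. Since $\kappa_m=O(n^2)$, there are $O(n^2/2^h)$ blocks of level $h$ whenever $2^h\le n$. Blocks of level 0 are singletons. A block of level $h\ge1$ is the union of one or two blocks of level $h-1$, called its *children*.

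For a block $I$ of level $h$, let $T(I)$ be the union of the sets $W_q$ with $q,q+1\in I$. Then

$$|T(I)|\le\kappa_{\max I}-\kappa_{\min I}<2^h.$$

For blocks $I,J$ of the same level, put $T(I,J)=T(I)\cup T(J)$.

**Lemma 6.** *Let $I,J$ be blocks of the same level, and let $T=T(I,J)$.*

(a) *The formula $\psi(I,J)=\phi_{q,r}\setminus\phi_{q,r}[T]$ does not depend on the choice of $(q,r)\in I\times J$.*

(b) *Let $I',J'$ be children of $I,J$, and let $T'=T(I',J')$. For any $(q,r)\in I'\times J'$, put $\eta=\phi_{q,r}[T]\setminus\phi_{q,r}[T']$. If $\chi$ is a projection of $\psi(I,J)$ onto $T$, then every projection of $\chi\wedge\eta$ onto $T'$ is a projection of $\psi(I',J')$ onto $T'$.*

**Proof.** By Lemma 4(b), a step from $q$ to $q+1$ within $I$ changes only clauses whose variables all lie in $W_q\subseteq T$. The same holds for steps within $J$. This proves (a).

For (b), note that $T'\subseteq T$, and hence $\psi(I',J')=\psi(I,J)\wedge\eta$. All variables of $\eta$ lie in $T$. So $\chi\wedge\eta$ is a projection of $\psi(I',J')$ onto $T$. Projecting it further onto $T'$ gives the claim. □

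**Algorithm** TWO-LINES

**Input:** The balls and the speed $v$.

**Output:** All pairs $(q,r)$ for which $\phi_{q,r}$ is satisfiable.

**Step 0:** Compute the angles and sets of Lemma 4. Let $B=2^H$ be the largest power of two not exceeding $n^{1/(\gamma-1)}$. Construct the blocks of levels $0,\dots,H$ and their sets $T(I)$.

**Step 1:** For every pair $(I,J)$ of blocks of level $H$, compute a projection $\chi(I,J)$ of $\psi(I,J)$ onto $T(I,J)$ by Corollary 1(b).

**Step 2:** For $h=H,H-1,\dots,1$, process every pair $(I,J)$ of blocks of level $h$ as follows. For each of its at most four pairs of children $(I',J')$, list the clauses $\eta$ of Lemma 6(b). Compute a projection $\chi(I',J')$ of $\chi(I,J)\wedge\eta$ onto $T(I',J')$ by Corollary 1(a). If $\chi(I,J)$ is false, simply pass on false.

**Step 3:** Output the pairs $(q,r)$ for which the level-0 formula $\chi(\{q\},\{r\})$ is true.

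**Theorem 4.** *Problem (i) for two robots whose track-lines are chosen by the algorithm can be solved in $O(n^{5-1/(\gamma-1)}\log n)$ time. In particular, it can be solved in $O(n^{5-1/(\omega-1)+\varepsilon})$ time for every $\varepsilon>0$, and in $O(n^{4.5}\log n)$ time without fast matrix multiplication.*

**Proof.** By Lemma 6(b) and induction, every $\chi(I,J)$ is a projection of $\psi(I,J)$ onto $T(I,J)$. At level 0 this set is empty, and $\psi(\{q\},\{r\})=\phi_{q,r}$. Thus Step 3 outputs exactly the satisfiable pairs. If there is one, Theorem 1 gives a schedule for it.

Step 0 takes $O(n^2\log n)$ time. Step 1 treats $O(n^4/B^2)$ pairs, each with $|T(I,J)|<2B$. It therefore takes

$$O\!\left(\frac{n^4}{B^2}\cdot Bn\log n\right)=O\!\left(\frac{n^5\log n}{B}\right)$$

time. At level $h$ of Step 2 there are $O(n^4/4^h)$ pairs, each with fewer than $2^{h+1}$ variables. We list $\eta$ in $O(4^h)$ time by testing these balls and their pairs directly, and we project in $O(2^{\gamma h})$ time. Since $\gamma>2$, Steps 2 and 3 take

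$$O\!\left(\sum_{h=0}^{H}n^4\,2^{(\gamma-2)h}\right)=O(n^4B^{\gamma-2})$$

time. For $B=\Theta(n^{1/(\gamma-1)})$, both $n^5/B$ and $n^4B^{\gamma-2}$ are $\Theta(n^{5-1/(\gamma-1)})$. The last statement follows by taking $\gamma$ close to $\omega$, or $\gamma=3$. □

### 3.4. The hardness of choosing track-lines

We reduce from the following problem.

**Problem** $c$-ORTHOGONAL VECTORS ($c$-OV)

**Input:** $c$ lists, each of $N\ge2$ vectors in $\{0,1\}^D$, indexed by $0,\dots,N-1$.

**Question:** Can one vector be chosen from each list so that no coordinate equals 1 in all chosen vectors?

The *$c$-OV hypothesis* asserts that there is no $N^{c-\varepsilon}D^{O(1)}$ time algorithm for any $\varepsilon>0$ (see [22]). Several other fine-grained hypotheses were refuted recently (see the account in [5]), but to our knowledge this one remains open. The reduction itself is unconditional.

**Theorem 5.** (a) *From an instance of 4-OV we can construct, with $O(ND)$ operations, a set of $O(ND)$ balls that two robots on suitably chosen lines can collect if and only if the answer is yes. All input numbers are rationals of $O(\log(ND))$ bits.*

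(b) *The same holds for 2-OV and one robot.*

*Hence, for every $\varepsilon>0$, problem (i) with chosen lines has no $O(n^{4-\varepsilon})$ time algorithm for $k=2$ under the 4-OV hypothesis, and no $O(n^{2-\varepsilon})$ time algorithm for $k=1$ under the 2-OV hypothesis.*

**Proof.** Let $v=1$, and put

$$K=N^2,\qquad \delta=\frac1{320KD},\qquad \rho=\frac{2\delta}{1+2\delta-\delta^2},\qquad M=\frac{K-1}{\rho}.$$

Then $\rho<2\delta\le1/640$ and $M>480KD$.

For $X\in\{1,7/4\}$ and $\tau\neq\tau'$, let $\langle X;\tau,\tau'\rangle$ be the ball that is at $(X,0)$ at time $\tau$ and at $(0,X)$ at time $\tau'$. Negative times refer to the backward extension of its motion. This ball moves on the line $x+y=X$, so a track-line parallel to that line catches nothing.

Every other track-line is spanned by $(1-\mu,\mu)$ for a unique real $\mu$; call it $\ell(\mu)$. The ball meets $\ell(\mu)$ at time $(1-\mu)\tau+\mu\tau'$ in the point $X(1-\mu,\mu)$. Let $\nu(\mu)=\sqrt{(1-\mu)^2+\mu^2}$. Two regular balls then conflict exactly when their values of $X$ differ and their times differ by less than $\frac34\nu(\mu)$. No ball is free.

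First we restrict the lines by two balls $g=\langle1;1,\delta\rangle$ and $g'=\langle1;\delta,1\rangle$. The ball $g$ is regular on $\ell(\mu)$ exactly when $1-(1-\delta)\mu\ge\nu(\mu)$. Since

$$(1-(1-\delta)\mu)^2-\nu(\mu)^2=\mu\bigl(2\delta-(1+2\delta-\delta^2)\mu\bigr),$$

this holds exactly for $0\le\mu\le\rho$. Symmetrically, $g'$ is regular exactly for $1-\rho\le\mu\le1$. Thus, after naming the robots suitably, every solution uses the lines

$$\ell(\sigma/M)\quad\text{and}\quad\ell(1-\sigma'/M),\qquad\text{with }\sigma,\sigma'\in[0,K-1].$$

From now on we consider only such lines.

For $h=1,\dots,D$, put $P_h=5Kh$, $Q_h=P_h+2K$ and $R_h=P_h+3K$. We add the balls of Table 2. The ball $z_h$ is always present. The balls $a_{i,h}$, $b_{i,h}$, $a'_{i,h}$ and $b'_{i,h}$ are present when the $i$th vector of the first, second, third and fourth list, respectively, has a 1 in coordinate $h$.

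**Table 2.** The balls for coordinate $h$ and their nominal crossing times

| Ball | Definition | First line | Second line |
|---|---|---|---|
| $a_{i,h}$ | $\langle1;\,P_h+i,\,P_h+i-M\rangle$ | $P_h+i-\sigma$ | lost |
| $b_{j,h}$ | $\langle7/4;\,P_h-Nj,\,R_h\rangle$ | $P_h-Nj$ | $R_h$ |
| $z_h$ | $\langle1;\,Q_h,\,R_h\rangle$ | $Q_h$ | $R_h$ |
| $b'_{j,h}$ | $\langle7/4;\,Q_h,\,P_h-Nj\rangle$ | $Q_h$ | $P_h-Nj$ |
| $a'_{i,h}$ | $\langle1;\,P_h+i-M,\,P_h+i\rangle$ | lost | $P_h+i-\sigma'$ |

The listed times of $a_{i,h}$ and $a'_{i,h}$ are exact. On the other line, each of these balls crosses at a time below $8KD-M/2<0$ and is indeed lost. For the remaining balls we have $\tau,\tau'\in[0,8KD]$, so the true and nominal times differ by at most $8KD\rho<1/20$.

All nominal times are at least $4K\ge16$, and all crossing points lie within distance $7/4$ of the origin. So every ball with a listed time is regular on that line. It does not conflict with $g$ or $g'$, which are caught by time 1.

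On both lines $1-\rho\le\nu\le1$, so $0.7<\frac34\nu\le0.75$. Consequently, two balls with different values of $X$ conflict if their nominal times differ by at most $1/2$, and do not conflict if these differ by at least 1.

Let $i+Nj$ and $i'+Nj'$ be integers nearest to $\sigma$ and $\sigma'$, where $0\le i,j,i',j'<N$. For each $h$, the following pairs conflict whenever both balls are present:

- on the first line, $a_{i,h}$ with $b_{j,h}$, and $z_h$ with every $b'_{\cdot,h}$;
- on the second line, $a'_{i',h}$ with $b'_{j',h}$, and $z_h$ with every $b_{\cdot,h}$.

If $\sigma$ and $\sigma'$ are integers, there are no other conflicts. Indeed, all nominal times are then integers, and these are the only pairs with different $X$ and equal nominal times.

Suppose that all balls are collected, and that the vectors numbered $i,j,i',j'$ all have a 1 in some coordinate $h$. The ball $a_{i,h}$ goes to the first robot. The conflicts then force $b_{j,h}$ to the second robot, $z_h$ to the first, and $b'_{j',h}$ to the second. But the second robot must also catch $a'_{i',h}$, which conflicts with $b'_{j',h}$. This contradiction shows that the four vectors solve the 4-OV instance.

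Conversely, let $i,j,i',j'$ be a solution, and choose $\sigma=i+Nj$ and $\sigma'=i'+Nj'$. Give $g$ and all $a$-balls to the first robot, and $g'$ and all $a'$-balls to the second. For each $h$, proceed as follows.

- If $a_{i,h}$ or $b_{j,h}$ is absent, give all $b_{\cdot,h}$ and $b'_{\cdot,h}$ to the first robot, and $z_h$ to the second.
- Otherwise $a'_{i',h}$ or $b'_{j',h}$ is absent. Give all $b_{\cdot,h}$ and $b'_{\cdot,h}$ to the second robot, and $z_h$ to the first.

Neither robot receives a lost ball or a conflicting pair, so Proposition 1 applies. There are at most $4ND+D+2$ balls, and their initial points and velocities are rationals of the stated size. This proves (a).

For (b), keep only $g$, the $a$-balls and the $b$-balls. The robot must use a line $\ell(\sigma/M)$ with $\sigma\in[0,K-1]$. If it collects everything, then $a_{i,h}$ and $b_{j,h}$ are never both present, so the vectors numbered $i$ and $j$ are orthogonal. Conversely, for an orthogonal pair, the choice $\sigma=i+Nj$ leaves no conflict. □

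Algorithm TWO-LINES determines all feasible pairs of lines. For this task, the construction gives an unconditional lower bound on the size of the answer.

**Corollary 2.** *The set of pairs $(\theta,\theta')$ on which two robots can collect all $n$ balls can have $\Omega(n^4)$ connected components.*

**Proof.** Take $D=2$ and $N$ even. Let the $i$th vector be $(i\bmod2,\,1)$ in the first list, $(1,\,i\bmod 2)$ in the third, and $(1,1)$ in the other two. By the preceding proof, $(\sigma,\sigma')$ is feasible when both entries are even integers, and infeasible when either is an odd integer. This gives at least $N^4/4$ components with $n=O(N)$ balls. □

## 4. Conclusion and discussions

We have lowered the running time for two robots with chosen track-lines from $O(n^6)$ to $O(n^{5-1/(\omega-1)+\varepsilon})$, and shown that an exponent below 4 would refute the 4-OV hypothesis. We have also obtained $O(n\log n)$ time for two robots on given lines, and $O(n^3\log n)$ time for problem (ii) on a common chosen line. Under the 2-OV hypothesis, the exponent in the one-robot bound $O(n^2\log n)$ of [3] is optimal.

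With $\omega\le9/4$, a gap between the exponents 4 and 4.2 remains for two robots, and we do not know how to close it without assuming $\omega=2$. We also do not know whether problem (ii) on a common chosen line has an $O(n^{3-\varepsilon})$ time algorithm that works for all $k$.

## Appendix A. The proof of Lemma 4

For each pair $\{i,j\}$ of balls, let $F_{ij}$ consist of the following functions of $\theta$:

$$\mathbf u\times\mathbf w_h,\qquad p_h\times\mathbf u,\qquad v\,(p_h\times\mathbf u)\pm p_h\times\mathbf w_h\qquad(h=i,j),$$

and, for each of the two choices of sign,

$$\bigl(v\,(p_i\times\mathbf u)\pm p_i\times\mathbf w_i\bigr)(\mathbf u\times\mathbf w_j)-\bigl(v\,(p_j\times\mathbf u)\pm p_j\times\mathbf w_j\bigr)(\mathbf u\times\mathbf w_i).$$

The last two functions are the numerators of $\beta_i-\beta_j$ and $\alpha_i-\alpha_j$ over the common denominator $(\mathbf u\times\mathbf w_i)(\mathbf u\times\mathbf w_j)$. Hence the signs of the functions in $F_{ij}$ determine the statuses of $i$ and $j$, their order, and whether they conflict.

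Each function has degree at most 2 in $\cos\theta$ and $\sin\theta$. Substituting $\xi=\tan(\theta/2)$ and multiplying by $(1+\xi^2)^2$ gives a polynomial of degree at most 4 with the same sign. Discard the functions that vanish identically. The others have $O(1)$ roots in $[0,\pi)$ for each pair, and these can be found in constant time.

Sort the distinct roots of all pairs together with the angle 0. Insert one further angle in each gap between consecutive values, and one between the last value and $\pi$. Let $\theta_1<\dots<\theta_m$ be the resulting sequence. All signs are constant on each open gap, which proves (a).

Let $W_q$ be the union of the pairs $\{i,j\}$ for which $\theta_q$ or $\theta_{q+1}$ is a root of a function in $F_{ij}$. Each root of each function contributes two balls to at most two sets. Hence $m+\sum_q|W_q|=O(n^2)$, and the construction takes $O(n^2\log n)$ time.

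If $\{i,j\}\not\subseteq W_q$, then no remaining function of $F_{ij}$ vanishes on $[\theta_q,\theta_{q+1}]$, so all their signs agree at the two ends. This proves the second part of (b). For the first part, pair a ball $i\notin W_q$ with any other ball. □
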